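\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{Tr}}

\title{A Short Proof of the Neural Tangent Kernel Limit\\ for Deep Networks with Orthogonal Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal and Gaussian weights lead to the same training dynamics at infinite width. According to Huang, Du and Xu, the two initializations have the same limiting neural tangent kernel (NTK), and the NTK of an orthogonal network of width $n$ moves by $O(n^{-1/2})$ during training. We give a short, self-contained proof that treats Fully Connected Networks (FCNs) and Convolutional Neural Networks (CNNs) together. It rests on two facts about a random orthogonal matrix. Its action on a few vectors is Gaussian up to a small correction of fixed dimension, and its quadratic forms obey the Gaussian variance bound. At initialization the proof covers every Lipschitz activation and arbitrary ratios between the widths. During training we obtain the rate $n^{-1/2}$, with no logarithm, by expanding a matrix product and applying the Cauchy--Schwarz inequality. One further step extends this rate from smooth activations to ReLU.
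\end{abstract}

\section{Introduction}

The choice of initial weights can decide whether a deep network trains at all. Orthogonal weights are the usual way to achieve dynamical isometry \cite{saxe,pennington}, and they provably accelerate the training of deep linear networks \cite{hu}. For wide nonlinear networks and small learning rates, training is governed by the neural tangent kernel (NTK) \cite{jacot}. It is therefore natural to ask whether this kernel can tell orthogonal weights from Gaussian ones.

Huang, Du and Xu \cite{hdx} answered no, in three theorems. An orthogonal network tends to the same Gaussian process as a Gaussian network, its NTK has the same limit, and its NTK is stable throughout training. Their argument at initialization combines a normal approximation obtained by Stein's method \cite{chatterjee}, a central limit theorem for exchangeable arrays \cite{matthews}, and the fourth-moment formula of the orthogonal group. For training, they adapt \cite{lee} for FCNs and \cite{liu} for CNNs, and refer to those papers for the remaining steps.

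We prove all three theorems without these tools. Beyond linear algebra and elementary probability, we use only Lusin's theorem, and only when the derivative of the activation is discontinuous. Our contributions are the following.

\begin{itemize}
\item We couple a whole orthogonal layer to i.i.d.\ Gaussian neurons. The Gaussian process limit then follows from the ordinary law of large numbers, and the NTK limit from one variance inequality.
\item We bound the change of the kernel directly, with no Hessian estimate and no Lipschitz estimate for the Jacobian. The probabilistic input is a fourth moment, which the same variance inequality supplies.
\item We extend the training theorem to activations with finitely many kinks, such as ReLU and hard-tanh, and show that its rate is false for general Lipschitz activations.
\end{itemize}

The complete proof, with a smooth activation in the training theorem, is in Appendices \ref{app:gp}--\ref{app:train}. The last item is treated separately in Appendices \ref{app:kinks} and \ref{app:examples}.

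\section{Related Work}

Martens \cite{martens} pointed out gaps in an early version of \cite{hdx}. He proved convergence of the covariance kernel for one orthogonal layer with a bounded activation, using \cite{chatterjee} and concentration on the rotation group. Hayase and Karakida \cite{hayase} and Collins and Hayase \cite{collins} studied spectra of orthogonal networks through asymptotic freeness. Day et al.\ \cite{day} and Guillen and Gerken \cite{guillen} computed finite-width corrections with Weingarten calculus.

For Gaussian weights, Jacot et al.\ \cite{jacot} derived the NTK from a forward recursion, sending the widths to infinity one at a time. Arora et al.\ \cite{arora} and Yang \cite{yang} handled simultaneous limits by analyzing the backward pass. We keep the forward recursion, together with the idea from \cite{hdx} of controlling it by a second moment. Our coupling is the orthogonal counterpart of the square-root coupling of Basteri and Trevisan \cite{basteri}. The Gaussian representation of a uniform frame that it uses is classical \cite{eaton}.

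Our passage from kernel stability to convergence of gradient descent is the induction of Du et al.\ \cite{du} and Lee et al.\ \cite{lee}. Liu et al.\ \cite{liu} traced stability to the small entries of backpropagated vectors. They measured these in the maximum norm, at the price of logarithmic factors. We use the same phenomenon, but observe that the kernel carries such a vector on both sides of every perturbation, so the $\ell^4$ norm suffices. Huang and Yau \cite{huangyau} obtained a faster rate for Gaussian weights under stronger smoothness assumptions. For ReLU, we follow \cite{du,allenzhu} in counting the neurons near a kink, and \cite{allenzhu} in splitting a perturbation into an entrywise small part and a part of small Euclidean norm.

\section{Preliminaries}

\subsection{Networks and Parameterization}

Fix the depth $L\ge2$, the input and output dimensions $n_0,n_L$, and a finite set $\cX$ of inputs. An input is a family $x=(x_\alpha)_{\alpha\in\mathbb{Z}/m\mathbb{Z}}$ of vectors in $\R^{n_0}$. We call a pair $a=(x,\alpha)$ a \emph{site}, write $a+\beta=(x,\alpha+\beta)$, and let $p=m|\cX|$ be the number of sites. Starting from $x^0(a)=x_\alpha$, the network in ntk-parameterization is
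\begin{equation}\label{eq:net}
h^l(a)=\sum_{\beta\in B_l}W^l_\beta\,x^{l-1}(a+\beta)+\tau_l b^l,\qquad
x^l(a)=\phi(h^l(a)),\qquad
W^l_\beta=\frac{\sigma_l}{\sqrt{n_{l-1}}}\,\omega^l_\beta .
\end{equation}
Here $B_l$ is a fixed finite set of offsets, $\sigma_l>0$ and $\tau_l\ge0$. The parameter vector $\theta$ consists of all $\omega^l_\beta\in\R^{n_l\times n_{l-1}}$ and $b^l\in\R^{n_l}$. The output is $f(x)=h^L(x,0)$. Both architectures of \cite{hdx} have this form.

\medskip\noindent
{\bf FCN.} Take $m=1$, $B_l=\{0\}$, $\sigma_l=\sigma_w$ and $\tau_l=\sigma_b$.

\medskip\noindent
{\bf CNN.} For $l<L$ take $B_l=\{-k,\dots,k\}$, $\sigma_l^2=\sigma_w^2/(2k+1)$ and $\tau_l=\sigma_b$. The fully connected readout has $B_L=\{1,\dots,m\}$, $\sigma_L=1$ and $\tau_L=0$.

\medskip
The activation $\phi$ is Lipschitz throughout. We fix a bounded Borel function $\dot\phi$ that equals its derivative wherever this exists, and compute gradients by the chain rule with $\dot\phi$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $C$ for constants independent of the widths. The notation $Y_n=O_P(u_n)$ means that for each $\delta>0$ there is a $C$ with $\Prob(|Y_n|\le Cu_n)\ge1-\delta$ for all large $n$.

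\subsection{Orthogonal Initialization}

Let $N=N_l=\max(n_l,n_{l-1})$. At initialization, $\omega^l_\beta$ is the upper left $n_l\times n_{l-1}$ block of $\sqrt N\,O^l_\beta$, where $O^l_\beta$ is Haar distributed on the orthogonal group $\mathrm O(N)$. The biases $b^l$ are standard Gaussian, and all these matrices and vectors are independent. A square layer thus has $W^TW=\sigma_l^2I$ and the first layer has $W^TW=\sigma_1^2(n_1/n_0)I$, as in \cite{hdx}.

All limits are taken as $\min(n_1,\dots,n_{L-1})\to\infty$. Hence every $N_l\to\infty$, and we assume $N_l\ge\max(p,3)$.

\subsection{Neural Tangent Kernel}

Let $J(\theta)$ be the Jacobian of $(f(x))_{x\in\cX}$ with respect to $\theta$. The empirical NTK at time $t$ is $\hat\Theta_t=J(\theta_t)J(\theta_t)^T$. To compute it layer by layer, put $D^l(a)=\operatorname{diag}\dot\phi(h^l(a))$, $K^l(a,a')=\partial_\theta h^l(a)\,\partial_\theta h^l(a')^T$, and
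\[
\hat Q^l(a,a')=\frac{\langle x^l(a),x^l(a')\rangle}{n_l},\qquad
\hat\Sigma^l(a,a')=\sigma_l^2\sum_{\beta\in B_l}\hat Q^{l-1}(a+\beta,a'+\beta)+\tau_l^2 .
\]
The chain rule gives $K^1(a,a')=\hat\Sigma^1(a,a')I$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
K^{l+1}(a,a')&=\hat\Sigma^{l+1}(a,a')\,I+\sum_{\beta,\beta'\in B_{l+1}}W^{l+1}_\beta\,A^l(a+\beta,a'+\beta')\,(W^{l+1}_{\beta'})^T,\\
A^l(a,a')&=D^l(a)\,K^l(a,a')\,D^l(a').
\end{aligned}
\end{equation}
These identities also hold when everything attached to $a,\beta$ is evaluated at one parameter $\theta$ and everything attached to $a',\beta'$ at another parameter $\theta'$.

The training inputs form a subset of $\cX$. Let $r_t$ be the vector of outputs minus labels on this subset. For the loss $\frac12\|r_t\|^2$, gradient descent and gradient flow are
\[
\theta_{t+1}=\theta_t-\eta J(\theta_t)^Tr_t
\qquad\text{and}\qquad
\tfrac{d}{dt}\theta_t=-\eta J(\theta_t)^Tr_t ,
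\]
where $J$ is restricted to the training inputs.

\section{Theoretical Results}

\subsection{The Gaussian Process Limit}

Put $Q^0=\hat Q^0$, which is deterministic. With $z\sim\mathcal N(0,\Sigma^l)$, define recursively
\begin{gather*}
\Sigma^l(a,a')=\sigma_l^2\sum_{\beta\in B_l}Q^{l-1}(a+\beta,a'+\beta)+\tau_l^2,\\
Q^l(a,a')=\E\big[\phi(z(a))\phi(z(a'))\big],\qquad
\dot\Sigma^{l+1}(a,a')=\E\big[\dot\phi(z(a))\dot\phi(z(a'))\big].
\end{gather*}

\begin{thm}\label{thm:gp}
At orthogonal initialization, for each $1\le l\le L$, any fixed number of the vectors $h^l_1,h^l_2,\ldots\in\R^p$ converge jointly in law to independent copies of $\mathcal N(0,\Sigma^l)$.
\end{thm}

Since $\cX$ is arbitrary, this is convergence to i.i.d.\ Gaussian processes in the sense of finite-dimensional distributions. The proof needs only that $\phi$ is continuous with at most linear growth.

\subsection{Neural Tangent Kernel at Initialization}

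\begin{thm}\label{thm:ntk}
Define $\Theta^1_\infty=\Sigma^1$ and
\[
\Theta^{l+1}_\infty(a,a')=\Sigma^{l+1}(a,a')+\sigma_{l+1}^2\sum_{\beta\in B_{l+1}}\dot\Sigma^{l+1}(a+\beta,a'+\beta)\,\Theta^l_\infty(a+\beta,a'+\beta).
\]
At orthogonal initialization, for every Lipschitz $\phi$,
\[
\hat\Theta_0(x,x')\to\Theta^L_\infty\big((x,0),(x',0)\big)\,I_{n_L}\qquad\text{in probability.}
\]
\end{thm}

For an FCN the recursion reads $\Theta^{l+1}_\infty=\Sigma^{l+1}+\sigma_w^2\dot\Sigma^{l+1}\Theta^l_\infty$. For both architectures the limit is the NTK of Gaussian initialization (see Remark \ref{rem:gauss}). The CNN formula in the statement of \cite[Theorem 2]{hdx} places $\Sigma^{l+1}$ inside the weighted sum over $\beta$. This is a misprint, as the case $k=0$ shows.

\subsection{Neural Tangent Kernel During Training}

Let $\Theta_\infty$ be the limiting kernel matrix on the training set, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$.

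\begin{thm}\label{thm:train}
Let $n_1=\dots=n_{L-1}=n$ and $\lambda_{\min}>0$. Suppose that $\dot\phi$ is Lipschitz or, more generally, Lipschitz on each component of $\R\setminus S$ for a finite set $S$. Train the network from orthogonal initialization by gradient descent with $0<\eta<2/\lambda_{\max}$, or by gradient flow. Then
\[
\sup_{t\ge0}\frac{\|\theta_t-\theta_0\|}{\sqrt n}=O_P(n^{-1/2}),\qquad
\sup_{t\ge0}\|\hat\Theta_t-\hat\Theta_0\|_F=O_P(n^{-1/2}).
\]
\end{thm}

The first bound applies in particular to the parameters of each filter offset of a CNN. The second holds on all of $\cX$, so it includes test inputs. When $\dot\phi$ has jumps, the statement about gradient flow concerns every absolutely continuous solution, for as long as it exists.

\begin{rem}\label{rem:hyp}
The printed statement of \cite[Theorem 3]{hdx} needs two clarifications. First, its threshold $(\lambda_{\min}+\lambda_{\max})/2$ is the reciprocal of the intended threshold $2/(\lambda_{\min}+\lambda_{\max})$ from \cite{lee}. Our range of $\eta$ contains the intended one. Second, it lists no hypothesis on $\phi$, although the results of \cite{lee,liu} on which it relies assume a Lipschitz derivative. Appendix \ref{app:examples} shows that the theorem is false with the printed threshold, and also false if $\phi$ is only assumed to be Lipschitz.
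\end{rem}

\section{Conclusion}

On finitely many inputs, a wide orthogonal layer differs from a Gaussian layer by a matrix of fixed size that tends to the identity. This gives the common Gaussian process, and a variance inequality for quadratic forms then gives the common NTK. The same inequality shows that the random readout spreads its influence evenly over the neurons, which keeps the kernel stable during training. None of these steps distinguishes an FCN from a CNN. Our constants depend on the depth and on the data, so the results do not address depth growing with width.

\appendix
\section{Appendix}

We prove Theorems \ref{thm:gp}, \ref{thm:ntk} and \ref{thm:train} in that order. We write $\E_l$ for conditional expectation given the initial parameters of layers $1,\dots,l$.

\subsection{NNGP at Initialization}\label{app:gp}

The first lemma serves only to handle discontinuities of $\dot\phi$.

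\begin{lem}\label{lem:density}
If $\Sigma^l(a,a)=0$, then $h^l(a)=0$ for every $\theta$. At initialization, given the earlier layers, $h^l_i(a)$ has a density bounded by $C\,\hat\Sigma^l(a,a)^{-1/2}$ whenever $\hat\Sigma^l(a,a)>0$.
\end{lem}

\begin{proof}
If $\Sigma^l(a,a)=0$, then $\tau_l=0$ and $Q^{l-1}(c,c)=0$ for every $c=a+\beta$ with $\beta\in B_l$. It suffices to show that $x^{l-1}(c)=0$, which is clear for $l=1$. For $l>1$, either $\Sigma^{l-1}(c,c)>0$, which forces $\phi\equiv0$, or $\Sigma^{l-1}(c,c)=0$, in which case $\phi(0)=0$ and $h^{l-1}(c)=0$ by induction.

Given the earlier layers, $h^l_i(a)$ is a linear combination of $|B_l|+1$ independent variables, and the squares of the coefficients sum to $\hat\Sigma^l(a,a)$. One variable is standard Gaussian. Each of the others is a coordinate of a uniform point on the sphere of radius $\sqrt N$ in $\R^N$. Its density is $c_N(1-t^2/N)^{(N-3)/2}$ on $|t|<\sqrt N$, where $c_N\to(2\pi)^{-1/2}$. All these densities are bounded by an absolute constant. Now condition on every variable except the one with the largest coefficient.
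\end{proof}

\begin{prop}\label{prop:lln}
Theorem \ref{thm:gp} holds. Moreover, for $1\le l<L$ and every Borel function $\psi$ of at most linear growth,
\begin{equation}\label{eq:lln}
\frac1{n_l}\sum_{i=1}^{n_l}\psi(h^l_i(a))\,\psi(h^l_i(a'))\to\E_{z\sim\mathcal N(0,\Sigma^l)}\big[\psi(z(a))\,\psi(z(a'))\big]\quad\text{in probability.}
\end{equation}
In particular, $\hat Q^l\to Q^l$ and $\hat\Sigma^{l+1}\to\Sigma^{l+1}$ in probability.
\end{prop}

\begin{proof}
We use induction on $l$ and assume $\hat Q^{l-1}\to Q^{l-1}$, which is trivial for $l=1$. Let $X_\beta$ be the $N\times p$ matrix whose columns are the vectors $x^{l-1}(a+\beta)/\sqrt{n_{l-1}}$, padded with zeros. Then $X_\beta^TX_\beta\to Q_\beta:=Q^{l-1}(\cdot+\beta,\cdot+\beta)$ in probability.

\emph{The coupling.} Condition on the earlier layers and write $X_\beta=U_\beta(X_\beta^TX_\beta)^{1/2}$, where $U_\beta$ has $p$ orthonormal columns. The frame $O^l_\beta U_\beta$ is uniformly distributed. So is $G_\beta(G_\beta^TG_\beta)^{-1/2}$ for a standard Gaussian $N\times p$ matrix $G_\beta$, since its law is invariant under $\mathrm O(N)$. Take the $G_\beta$ independent of each other, of $b^l$ and of the earlier layers. Without changing the joint law of $h^l$ and the earlier layers, we may assume
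\[
\sqrt N\,O^l_\beta X_\beta=G_\beta R_\beta,\qquad
R_\beta=(G_\beta^TG_\beta/N)^{-1/2}(X_\beta^TX_\beta)^{1/2}.
\]
By the law of large numbers and continuity of the matrix square root, $\zeta:=\max_\beta\|R_\beta-Q_\beta^{1/2}\|\to0$ in probability. Let $g_{\beta i}$ be row $i$ of $G_\beta$, and compare the row vectors
\[
h_i:=h^l_i=\sigma_l\sum_\beta g_{\beta i}R_\beta+\tau_lb^l_i\,(1,\dots,1),\qquad
z_i:=\sigma_l\sum_\beta g_{\beta i}Q_\beta^{1/2}+\tau_lb^l_i\,(1,\dots,1).
\]
The $z_i$ are i.i.d.\ $\mathcal N(0,\Sigma^l)$, and $\|h_i-z_i\|\le\sigma_l\zeta\sum_\beta\|g_{\beta i}\|$. This proves Theorem \ref{thm:gp} for layer $l$.

\emph{One neuron.} Put $Y_i=|\psi(h_i(a))-\psi(z_i(a))|^2$. We claim that $Y_1\to0$ in probability. This is immediate if $\psi$ is continuous. If $\Sigma^l(a,a)=0$, then $Y_1=0$ by Lemma \ref{lem:density}. In the remaining case, Lusin's theorem gives, for each $\epsilon>0$, a continuous function that equals $\psi$ outside a set of Lebesgue measure at most $\epsilon$. Since $\hat\Sigma^l(a,a)\to\Sigma^l(a,a)>0$, Lemma \ref{lem:density} shows that $h_1(a)$ falls in this set with probability at most $C\epsilon+o(1)$. The same is true of the Gaussian variable $z_1(a)$, and the claim follows.

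\emph{The average.} The variables $Y_i\one\{\zeta\le1\}$ are identically distributed, because permuting the rows of $G_\beta$ does not change $R_\beta$. They are dominated by $C(1+\|z_i\|+\sum_\beta\|g_{\beta i}\|)^2$, which is integrable and has a law independent of the widths. Their common mean therefore tends to zero, and so $n_l^{-1}\sum_iY_i\to0$ in probability. By Cauchy--Schwarz we may replace $h_i$ by $z_i$ in \eqref{eq:lln}, which then becomes the law of large numbers.
\end{proof}

\subsection{NTK at Initialization}\label{app:ntk}

\begin{lem}\label{lem:quad}
Let $u$ be row $i$ of $\omega^l_\beta$ and $v$ be row $j$ of $\omega^l_{\beta'}$, viewed as column vectors. For every deterministic matrix $A$ and vector $y$,
\[
\E\big(u^TAv-\delta_{ij}\delta_{\beta\beta'}\tr A\big)^2\le2\|A\|_F^2,\qquad
\E\langle u,y\rangle^4\le3\|y\|^4 .
\]
\end{lem}

\begin{proof}
After padding $A$ with zeros, we may take $u$ and $v$ to be full rows of $\sqrt N\,O^l_\beta$ and $\sqrt N\,O^l_{\beta'}$. In particular $\E\,uu^T=I$.

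Suppose the rows are different. Given $u$, the vector $v$ is uniform on the sphere of radius $\sqrt N$ in $u^\perp$ or in $\R^N$. Hence $\E(u^TAv)^2\le\frac N{N-1}\E\|A^Tu\|^2\le2\|A\|_F^2$.

If they are the same row, write $u=\sqrt N g/\|g\|$ with $g$ standard Gaussian. Since $\|g\|$ is independent of $u$, we have $u^TAu=\E[g^TAg\mid u]$. This has mean $\tr A$ and variance at most $\operatorname{Var}(g^TAg)=\tr(A^2)+\|A\|_F^2\le2\|A\|_F^2$. The choice $A=yy^T$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ntk}]
Put $F^l(a,a')=K^l(a,a')-\Theta^l_\infty(a,a')I$. We show by induction that
\[
\rho_l:=\max_{a,a',i,j}\E_{l-1}\big[F^l_{ij}(a,a')^2\big]\to0\quad\text{in probability.}
\]
Note that if $Y\ge0$ and $\E_{l-1}Y\to0$ in probability, then $Y\to0$ in probability, because $\Prob(Y>\epsilon)\le\E\min(1,\E_{l-1}Y/\epsilon)$. So the case $l=L$ gives the theorem.

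We have $\rho_1=0$. Suppose that $\rho_l\to0$ for some $l<L$. Write $n=n_l$, fix $a,a'$, and omit them from the notation. Both $n^{-2}\|F^l\|_F^2$ and $n^{-1}\sum_i(F^l_{ii})^2$ have conditional mean at most $\rho_l$, so both tend to zero in probability. Using the boundedness of $\dot\phi$, and \eqref{eq:lln} with $\psi=\dot\phi$, we obtain in probability
\begin{align*}
\frac{\|A^l\|_F}{n}&\le C\,\frac{\|F^l\|_F+\sqrt n}{n}\to0,\\
\frac{\tr A^l}{n}&=\frac1n\sum_i\dot\phi(h^l_i(a))\,\dot\phi(h^l_i(a'))\,\big(\Theta^l_\infty+F^l_{ii}\big)\to\dot\Sigma^{l+1}\Theta^l_\infty .
\end{align*}
The matrix $A^l$ is independent of layer $l+1$. Lemma \ref{lem:quad} therefore gives, for all $i,j$,
\[
\E_l\Big(\big[W^{l+1}_\beta A^l(W^{l+1}_{\beta'})^T\big]_{ij}-\delta_{ij}\delta_{\beta\beta'}\sigma_{l+1}^2\frac{\tr A^l}{n}\Big)^2\le2\sigma_{l+1}^4\frac{\|A^l\|_F^2}{n^2}.
\]
Insert this in \eqref{eq:rec}. The quantities $\hat\Sigma^{l+1}$ and $\tr A^l/n$ are determined by the first $l$ layers, and their limits combine to $\Theta^{l+1}_\infty$. Hence $\rho_{l+1}\to0$.
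\end{proof}

\begin{rem}\label{rem:gauss}
Lemmas \ref{lem:density} and \ref{lem:quad} also hold for Gaussian weights, and so does the coupling once the factor $(G_\beta^TG_\beta/N)^{-1/2}$ is deleted. The same proof thus shows that Gaussian initialization has the same limits.
\end{rem}

\subsection{NTK during Training}\label{app:train}

Now all hidden widths equal $n\ge n_L$. Fix $R$, let $\cB=\{\theta:\|\theta-\theta_0\|\le R\}$, and allow constants to depend on $R$. For any quantity $q$, write $\Delta q=q(\theta)-q(\theta_0)$. Pathwise estimates below are made on the event that $\|x^l(a;\theta_0)\|\le C\sqrt{n_l}$ for all $a$ and all $l<L$. By Proposition \ref{prop:lln}, its probability tends to one.

On $\cB$ we have $\|\Delta W^l_\beta\|\le\sigma_lR/\sqrt{n_{l-1}}$. For $l\ge2$, orthogonality gives $\|W^l_\beta(\theta_0)\|=\sigma_l$. Since $\Delta x^0=0$ and
\[
\Delta h^l(a)=\sum_\beta\Big(W^l_\beta(\theta)\,\Delta x^{l-1}(a+\beta)+\Delta W^l_\beta\,x^{l-1}(a+\beta;\theta_0)\Big)+\tau_l\Delta b^l,
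\]
induction on $l$ yields
\begin{equation}\label{eq:forward}
\|\Delta h^l(a)\|+\|\Delta x^l(a)\|\le C\qquad\text{on }\cB.
\end{equation}

A \emph{factor} is one of the $n\times n$ matrices $D^l(a)$ with $1\le l<L$, or $W^l_\beta$, $(W^l_\beta)^T$ with $2\le l<L$. A \emph{readout vector} is a transposed row of some $W^L_\beta$. All of these have norm at most $C$ on $\cB$. Let $\cY$ be the family of vectors $Pv$, where $v$ is a readout vector and $P$ is a product of at most $4L$ factors (possibly none), all evaluated at $\theta_0$. The size of this family does not depend on $n$. Put
\[
\xi_i=\max_{y\in\cY}|y_i|,\qquad i=1,\dots,n.
\]
Each $P$ is bounded and independent of the last layer, and $(Pv)_i=\langle v,P^Te_i\rangle$. Lemma \ref{lem:quad} gives
\begin{equation}\label{eq:flat}
\E_{L-1}\,\xi_i^4\le Cn^{-2}.
\end{equation}
We measure the change of the diagonal factors by
\[
\cE(\theta)=\sum_{l=1}^{L-1}\sum_a\sum_{i=1}^n\xi_i^2\,\big|\Delta D^l_{ii}(a)\big| .
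\]

\begin{lem}\label{lem:kernel}
For all $\theta,\theta'\in\cB$,
\[
\|J(\theta)J(\theta')^T-\hat\Theta_0\|_F\le C\big(n^{-1/2}+\cE(\theta)+\cE(\theta')\big).
\]
\end{lem}

\begin{proof}
Unroll \eqref{eq:rec} at the pair $(\theta,\theta')$. Each entry of $J(\theta)J(\theta')^T$ becomes $\delta_{ij}\hat\Sigma^L$ plus a bounded number of terms
\begin{equation}\label{eq:word}
\hat\Sigma^l\cdot u^TM_1\cdots M_s\,v,\qquad s\le4L,
\end{equation}
where the sites in $\hat\Sigma^l$ are omitted. Here $u,v$ are readout vectors and $M_1,\dots,M_s$ are factors, each evaluated at $\theta$ or $\theta'$. The scalars $\hat\Sigma^l$, the readout vectors and the weight factors are bounded and lie within $Cn^{-1/2}$ of their initial values. For the scalars this follows from \eqref{eq:forward}. We reset all of them to their initial values, at a total cost of $Cn^{-1/2}$.

Next write each diagonal factor as $D(\theta_0)+\Delta D$ and expand the product. The terms without any $\Delta D$ add up to the entry of $\hat\Theta_0$. In any other term, locate the first and the last $\Delta D$. Everything outside them is evaluated at $\theta_0$, so up to a bounded scalar the term equals
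\[
y^T\,\Delta D\,z\qquad\text{or}\qquad(\Delta D\,y)^T\,M\,(\Delta D'\,z),\qquad\text{with }y,z\in\cY,\ \|M\|\le C.
\]
If $\Delta D$ is taken at $\theta$, the definition of $\xi_i$ and the boundedness of $\dot\phi$ give
\begin{equation}\label{eq:one}
|y^T\Delta D\,z|\le\cE(\theta),\qquad\|\Delta D\,z\|^2\le C\,\cE(\theta),
\end{equation}
and likewise at $\theta'$. Both kinds of term are therefore at most $C(\cE(\theta)+\cE(\theta'))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:train} for Lipschitz $\dot\phi$]
By Cauchy--Schwarz, \eqref{eq:forward} and \eqref{eq:flat}, uniformly on $\cB$,
\begin{equation}\label{eq:smooth}
\cE(\theta)\le C\sum_{l,a,i}\xi_i^2\,|\Delta h^l_i(a)|\le C\Big(\sum_i\xi_i^4\Big)^{1/2}=O_P(n^{-1/2}).
\end{equation}
In view of Lemma \ref{lem:kernel}, it remains to show that the trajectory stays in $\cB$ for a suitable $R$.

Restrict $J$ to the training inputs and fix $\delta>0$. By Theorem \ref{thm:gp} there is an $R_0>0$ such that $\|r_0\|\le R_0$ with probability at least $1-\delta$ for large $n$. For gradient flow $\eta$ only rescales time, so in both cases we may assume $\eta<2/\lambda_{\max}$. Define $\gamma>0$ by $\|I-\eta\Theta_\infty\|=1-2\gamma$, and take $R=\sqrt{2\eta}\,R_0/\gamma$. By Theorem \ref{thm:ntk}, Lemma \ref{lem:kernel} and \eqref{eq:smooth}, with probability tending to one,
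\begin{equation}\label{eq:contract}
\|I-\eta J(\theta)J(\theta')^T\|\le1-\gamma\qquad\text{for all }\theta,\theta'\in\cB.
\end{equation}
Taking $\theta=\theta'$ shows that $\eta\|J(\theta)\|\le\sqrt{2\eta}$ on $\cB$.

For gradient descent, suppose that $\theta_j\in\cB$ and $\|r_j\|\le(1-\gamma)^jR_0$ for all $j\le t$. Then $\|\theta_{t+1}-\theta_0\|\le\sqrt{2\eta}\sum_{j\le t}\|r_j\|\le R$. The segment $[\theta_t,\theta_{t+1}]$ thus lies in $\cB$, and
\begin{equation}\label{eq:step}
r_{t+1}=\int_0^1\Big(I-\eta J\big(\theta_t+s(\theta_{t+1}-\theta_t)\big)J(\theta_t)^T\Big)r_t\,ds .
\end{equation}
By \eqref{eq:contract}, $\|r_{t+1}\|\le(1-\gamma)\|r_t\|$, which closes the induction.

For gradient flow, $\frac d{dt}r_t=-\eta J(\theta_t)J(\theta_t)^Tr_t$. So \eqref{eq:contract} gives $\|r_t\|\le e^{-\gamma t}R_0$ as long as the path is in $\cB$. Its length up to such a time $t$ is at most $(1-e^{-\gamma t})R<R$. Hence it never reaches the boundary of $\cB$, and it exists for all time.
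\end{proof}

\subsection{Activations with Kinks}\label{app:kinks}

We now allow $\dot\phi$ to jump on the finite set $S$. Lemma \ref{lem:kernel} did not use smoothness. The chain rule also remains valid almost everywhere along an absolutely continuous path. Indeed, if $h(s)$ is absolutely continuous, then $h$ and $\phi\circ h$ both have derivative zero almost everywhere on $\{s:h(s)\in S\}$. So only \eqref{eq:smooth} has to be replaced.

\begin{proof}[Proof of Theorem \ref{thm:train} in general]
Sums below run over the hidden triples $(l,a,i)$ with $\Sigma^l(a,a)>0$. By Lemma \ref{lem:density}, the other triples contribute nothing to $\cE$. For each triple write $\xi=\xi_i$, $\Delta h=\Delta h^l_i(a)$ and $d=\operatorname{dist}(h^l_i(a;\theta_0),S)$. The hypothesis on $\dot\phi$ gives
\[
|\Delta D^l_{ii}(a)|\le C|\Delta h|+C\,\one\{d\le|\Delta h|\}.
\]

\emph{Few neurons start near a kink.} For deterministic $\mu>0$, possibly depending on $n$, we claim that
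\begin{equation}\label{eq:near}
Z(\mu):=\sum\xi^2\,\one\{d\le\mu\xi\}=O_P(\mu n^{-1/2}).
\end{equation}
Each summand is at most $\min(\xi^2,\mu^2\xi^4/d^2)$. By \eqref{eq:flat}, its mean given the hidden layers is at most $Cn^{-1}\min(1,\mu^2/(nd^2))$. Restrict the summand to the event $\hat\Sigma^l(a,a)\ge\frac12\Sigma^l(a,a)$. This event does not depend on $i$, is determined by the earlier layers, and has probability tending to one. On it, $d$ has a bounded conditional density by Lemma \ref{lem:density}. Since $\int_0^\infty\min(1,\mu^2/(nt^2))\,dt=2\mu/\sqrt n$, Markov's inequality gives \eqref{eq:near}.

Suppose that $\theta\in\cB$ and that $|\Delta h|\le\mu\xi+|e|$ entrywise, for some array $e$ indexed by the triples. Then $d\le|\Delta h|$ forces $d\le2\mu\xi$ or $\xi\le|e|/\mu$. Bounding $\sum\xi^2|\Delta h|$ as in \eqref{eq:smooth}, we get
\begin{equation}\label{eq:split}
\cE(\theta)\le O_P(n^{-1/2})+C\,Z(2\mu)+C\mu^{-2}\|e\|^2,
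\end{equation}
where the first two terms do not depend on $\theta$.

\emph{A first bound.} The choice $e=\Delta h$, $\mu=n^{1/6}$ gives $\sup_\cB\cE=O_P(n^{-1/3})$. This suffices for \eqref{eq:contract}, so the argument of Appendix \ref{app:train} applies. With probability at least $1-\delta-o(1)$, the trajectory stays in $\cB$ and $\sum_t\|r_t\|\le C$. We work on this event. For gradient flow, sums over time are read as integrals.

\emph{The bound improves itself.} Let $\Gamma\subset\cB$ be the union of the segments $[\theta_0,\theta_t]$. Put $\kappa=n^{-1/2}+\sup_\Gamma\cE$, which is finite, and $J_0=J(\theta_0)$. Expanding $\Delta J\,\Delta J^T$ and applying Lemma \ref{lem:kernel} to each term gives $\|\Delta J\|^2\le C\kappa$ on $\Gamma$. Since $\theta_t-\theta_0=-\eta\sum_{j<t}J(\theta_j)^Tr_j$, every $\theta\in\Gamma$ has the form
\[
\theta=\theta_0+J_0^Tc+w,\qquad\|c\|\le C,\quad\|w\|\le C\sqrt\kappa .
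\]

Fix $l<L$ and $a$, and let $H=\partial_\theta h^l(a)$. By \eqref{eq:rec}, $\|H\|^2=\|K^l(a,a)\|\le C$ on $\cB$. By the chain rule, the column of $H(\theta')J_0^T$ that belongs to an output $f_j(x)$ is
\[
\sum_{a'}K^l(a,a')\,\nabla_{h^l(a')}f_j(x;\theta_0),
\]
with $K^l$ evaluated at $(\theta',\theta_0)$. Unrolled, this is a bounded number of terms of the form \eqref{eq:word} without the left vector $u^T$. At $\theta'=\theta_0$, each term is a bounded multiple of a vector in $\cY$. For $\theta'\in\Gamma$, we reset and expand as in Lemma \ref{lem:kernel}, and apply \eqref{eq:one} to the last $\Delta D$. These two observations give
\[
\big|[H(\theta_0)J_0^Tc]_i\big|\le C_1\xi_i,\qquad
\big\|(H(\theta')-H(\theta_0))J_0^Tc\big\|\le C\sqrt\kappa .
\]
For $\theta\in\Gamma$ we have $\Delta h^l(a)=\int_0^1H(\theta_0+s(\theta-\theta_0))\,(J_0^Tc+w)\,ds$. It follows that $|\Delta h|\le C_1\xi+|e|$ with $\|e\|^2\le C\kappa$. For any constant $\mu\ge C_1$, inequality \eqref{eq:split} now gives
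\[
\kappa\le O_P(n^{-1/2})+C\,Z(2\mu)+C_2\,\mu^{-2}\kappa .
\]
The constants $C_1,C_2$ are deterministic and independent of $\mu$. Choose $\mu$ with $\mu^2\ge2C_2$ as well, absorb the last term, and use \eqref{eq:near}. Then $\kappa=O_P(n^{-1/2})$, and Lemma \ref{lem:kernel} completes the proof.
\end{proof}

\subsection{Two Counterexamples}\label{app:examples}

These examples justify Remark \ref{rem:hyp}. Both are FCNs with $L=2$, $n_0=n_2=1$, $\sigma_b=0$, and one training input $x=1$ with label $0$.

\medskip\noindent
{\bf The learning rate.} Take $\phi(t)=t$ and $\sigma_w=1$, so that $\Theta_\infty=2$. The threshold printed in \cite{hdx} allows $\eta=3/2$. Fix any $R$. By Lemma \ref{lem:kernel}, \eqref{eq:smooth} and \eqref{eq:step}, with probability tending to one we have $r_0\ne0$ and $|r_{t+1}|\ge\frac32|r_t|$ for as long as the iterates stay in $\cB$. Since $f$ is bounded on $\cB$, they must leave it. The first bound of Theorem \ref{thm:train} therefore fails.

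\medskip\noindent
{\bf The activation.} Take $\sigma_w=1$, $\phi(0)=0$ and $\dot\phi=\one_U$, where $U=\bigcup_{j\ge1}(\frac1{2j+1},\frac1{2j})$. Then $\phi$ is Lipschitz and $\Theta_\infty>0$. The initial weight vectors $w,v$ of the two layers are independent and uniform on the sphere of radius $\sqrt n$, and
\[
\hat\Theta_0=\frac1n\sum_i\big(\phi(w_i)^2+v_i^2\,\one_U(w_i)\big).
\]
For any $\eta>0$, the first step has length $O_P(1)$ and moves $w_i$ by $-\eta r_0v_i\one_U(w_i)/\sqrt n$. No $w_i$ enters $U$, so
\[
\hat\Theta_0-\hat\Theta_1=\frac1n\sum_{i:\ w_i\text{ leaves }U}v_i^2+O_P(n^{-1/2}).
\]
Fix $\delta>0$ and an integer $M$. Consider the indices $i$ for which $1\le|v_i|\le2$ and $w_i$ lies less than $\eta\delta/\sqrt n$ below the right endpoint of one of the first $M$ intervals. The densities of $(w_1,w_2)$ and $(v_1,v_2)$ converge locally uniformly to the standard Gaussian density. By Chebyshev's inequality, with probability tending to one there are at least $cM\eta\delta\sqrt n$ such indices for each sign of $v_i$, where $c>0$ is absolute.

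If $\delta\le|r_0|\le1/\delta$ and $n$ is large, then $w_i$ leaves $U$ for each of these indices with $v_ir_0<0$. By Theorem \ref{thm:gp}, $r_0$ has a nondegenerate Gaussian limit. Choosing $\delta$ small and then $M$ large shows that $\sqrt n\,(\hat\Theta_0-\hat\Theta_1)\to\infty$ in probability. The second bound of Theorem \ref{thm:train} therefore fails.

\end{document}
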